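\documentclass[twocolumn,aps,pra]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The Optimality of Naive Bayes:\\ A Center-of-Mass Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Naive Bayes classifier ignores the correlations between its variables and often works well nevertheless. Kupervasser showed that it has the least mean squared error when all correlation models are equally likely. We give a short proof of this theorem. Take any one model and shift it cyclically. At every observed point, the Naive Bayes estimate is the center of mass of the true posterior probabilities of the shifted models, so optimality follows from the parallel-axis identity. The proof covers any number of variables and classes and gives the exact excess error of every competitor.
\end{abstract}
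\maketitle

\section{Introduction}

Naive Bayes is a standard tool in pattern recognition, text classification and diagnostics. It treats the measured variables as independent within each class. This assumption is usually false, and the success of the method has been explained in several ways.

Domingos and Pazzani \cite{DP} showed that Naive Bayes can choose the best class even when its probabilities are wrong. Zhang \cite{Zhang} and Kuncheva \cite{Kun} described dependences under which its decisions remain optimal. Garg and Roth \cite{GR} argued that most distributions with given marginals are close to the product distribution. Kupervasser \cite{Kup} considered the probabilities themselves. He showed that Naive Bayes minimizes their squared error, averaged uniformly over all correlation models. His is the only proof of this theorem that we know.

That proof changes to quantile variables and factorizes the joint density of six random quantities. One lemma treats the distribution of an entry of a random correlation model, and a second treats the distributions of the classifier outputs. The resulting integral is then minimized by differentiation.

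We fix a single model instead and compare it with its own cyclic shifts. Naive Bayes is already optimal on this finite family, because of the normalization that every model satisfies by definition. No distribution of an entry or of an output has to be studied, and there is no minimization to carry out.

The formulation of the problem and the idea of using symmetry come from \cite{Kup}. Our shifts are among the permutations used in Lemma 1 there, and our row average is a deterministic substitute for that lemma. Averaging over a group and the least-squares property of the mean (the parallel-axis identity of Huygens and Steiner) are classical; see \cite{LC} for their use in statistics. Our contribution is to apply them to one model at one point. The proof does not rely on any cited result.

Sections II--V only set up the problem. Section VI contains the theorem and its whole proof. Section VII reads off the mean error, Section VIII treats more variables and classes, and Section IX concludes.

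\section{Statement of the problem}

The class $A\in\{0,1\}$ has a known prior probability $\theta=P(A=1)\in(0,1)$. We observe the value $x=(x_1,x_2)$ of a pair of real random variables with a density. Two classifiers report
\begin{equation}
\alpha=P(A=1\mid x_1),\qquad \beta=P(A=1\mid x_2).
\end{equation}
The task is to combine the reports into an estimate $\Gamma(\alpha,\beta,\theta)$ of $P(A=1\mid x)$. The Naive Bayes estimate is
\begin{equation}
\Gamma_\nb=\frac{\alpha\beta/\theta}
{\alpha\beta/\theta+(1-\alpha)(1-\beta)/(1-\theta)}.
\label{nb}
\end{equation}
Throughout, $0/0$ is read as $0$.

\section{Notation and preliminaries}

Let $h_j$ and $H_j$ be the density and the distribution function of the $j$th variable given $A=1$. Let $\bar h_j$ and $\bar H_j$ be the same given $A=0$. We call these the marginals. Put
\begin{equation}
w=\theta h_1h_2,\quad
\bar w=(1-\theta)\bar h_1\bar h_2,\quad
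\rho_\nb=w+\bar w .
\end{equation}
If $f_j=\theta h_j+(1-\theta)\bar h_j$, Bayes' formula gives
\[
w=f_1f_2\frac{\alpha\beta}{\theta},\qquad
\bar w=f_1f_2\frac{(1-\alpha)(1-\beta)}{1-\theta}.
\]
So (\ref{nb}) says that
\begin{equation}
\rho_\nb\Gamma_\nb=w.
\label{nbw}
\end{equation}

\section{Generic form of the posterior}

As in \cite{Kup}, the joint densities in the two classes are written as $h_1h_2J(H_1,H_2)$ and $\bar h_1\bar h_2\bar J(\bar H_1,\bar H_2)$. Here $J$ is a function on the unit square with
\begin{equation}
J\ge0,\qquad \int_0^1\! J(a,b)\,db=\int_0^1\! J(a,b)\,da=1,
\label{restr}
\end{equation}
and so is $\bar J$. Such functions are known as copula densities \cite{Nelsen}. A \emph{correlation model} is a pair $m=(J,\bar J)$.

In the model $m$, the density $\rho_m$ of the observation and the true posterior $P_m=P(A=1\mid x)$ are given by
\begin{equation}
\begin{aligned}
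\rho_m&=wJ(H_1,H_2)+\bar w\bar J(\bar H_1,\bar H_2),\\
\rho_mP_m&=wJ(H_1,H_2).
\end{aligned}
\label{model}
\end{equation}

\section{Definition of the distance and its mean}

The distance between an estimate $\Gamma$ and the true posterior is
\begin{equation}
d_m(\Gamma)=\int\rho_m\,(\Gamma-P_m)^2\,dx .
\end{equation}

In \cite{Kup}, equal probability of all models is defined on a grid. Divide the square into $N\times N$ equal cells, and let $J$ and $\bar J$ be constant on each cell. By (\ref{restr}), a model is then a pair of nonnegative matrices in which \emph{every row and every column has arithmetic mean $1$}. These pairs form a bounded polytope. We write $E$ for the average over this polytope with respect to the Euclidean volume of its own dimension.

\section{Optimization}

\subsection{Theorem}

\emph{For all marginals, every $N$ and every measurable real function $\Gamma$ of $x$,}
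\begin{equation}
E\,d_m(\Gamma)=E\,d_m(\Gamma_\nb)
+\int\rho_\nb\,(\Gamma-\Gamma_\nb)^2\,dx .
\label{main}
\end{equation}
\emph{Hence $\Gamma_\nb$ minimizes the mean distance, and every minimizer equals $\Gamma_\nb$ almost everywhere on $\{\rho_\nb>0\}$.}

\medskip
Proof:

Fix a model and a point $x$. Shift the columns of both matrices cyclically by $0,1,\dots,N-1$ places, and let $\av{\cdot}$ denote the arithmetic mean over these $N$ models. Under the shifts, the value $J(H_1,H_2)$ runs through one row of the matrix, so its mean is $1$. The same holds for $\bar J(\bar H_1,\bar H_2)$. By (\ref{model}) and (\ref{nbw}),
\begin{equation}
\av{\rho}=\rho_\nb,\qquad \av{\rho P}=\rho_\nb\Gamma_\nb .
\label{center}
\end{equation}

Thus $\Gamma_\nb$ is the center of mass of the $N$ posteriors $P$ with masses $\rho$, that is, $\av{\rho(\Gamma_\nb-P)}=0$. When we square $\Gamma-P=(\Gamma_\nb-P)+(\Gamma-\Gamma_\nb)$ and average with these masses, the cross term vanishes:
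\begin{equation}
\av{\rho(\Gamma-P)^2}=\av{\rho(\Gamma_\nb-P)^2}
+\rho_\nb(\Gamma-\Gamma_\nb)^2 .
\label{axis}
\end{equation}

Integrate over $x$ and apply $E$; all terms are nonnegative. A shift maps the polytope onto itself by permuting coordinates, so it preserves volume and $E\av{d}=E\,d$. This gives (\ref{main}). The statement about minimizers follows because $d_m(\Gamma_\nb)\le1$. \hfill$\square$

\subsection{Random marginals and fine grids}

For fixed marginals, any rule $\Gamma(\alpha,\beta,\theta)$ is a function of $x$, so the theorem applies to it. In \cite{Kup} the marginals are also random, and the correlation model is drawn independently of them. Since (\ref{main}) holds for each choice of marginals, it can be averaged over any distribution of them. Formula (\ref{nb}) is the same for all choices, so it still gives the minimum. This is the optimality statement of \cite{Kup}.

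The last term of (\ref{main}) does not depend on $N$. The identity therefore survives as $N\to\infty$, with upper limits on both sides or lower limits on both sides. The inequality $E\,d_m(\Gamma)\ge E\,d_m(\Gamma_\nb)$ survives in the same way even if the distribution of the marginals changes with $N$.

The grid can also be dropped. Shift by $b\mapsto b+s \pmod 1$ and let $\av{\cdot}=\int_0^1(\cdot)\,ds$. Then $\av{J}=1$ is exactly the restriction $\int_0^1J(a,b)\,db=1$, so (\ref{center}) and (\ref{axis}) hold as before. By Tonelli's theorem, (\ref{main}) holds for any jointly measurable random model whose distribution is unchanged by these shifts.

\section{Mean distance between Naive Bayes and the true posterior}

Taking $\Gamma=0$ in (\ref{main}) gives
\begin{equation}
E\,d_m(\Gamma_\nb)=c-\int\rho_\nb\Gamma_\nb^2\,dx,
\end{equation}
where $c=E\int\rho_mP_m^2\,dx$. We have $\int\rho_m\,dx=1$ and $\int\rho_mP_m\,dx=\theta$. The Cauchy--Schwarz inequality and the bound $P_m^2\le P_m$ then give
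\begin{equation}
\theta^2\le c\le\theta .
\end{equation}
Averaged over the marginals, these are the formula for the mean error and the bounds on its constant found in \cite{Kup}. That paper also computes a limiting density of $\alpha$ for one particular distribution of the marginals. This density plays no part in optimality, and we do not rederive it.

\section{The case of more variables and classes}

Let there be $L$ classes with prior probabilities $\theta_i>0$, and $K$ variables with reports $\alpha_{ij}=P(A=i\mid x_j)$. We estimate the posterior $P_m$ of a fixed class $M$. Naive Bayes is now
\begin{equation}
\Gamma_\nb=\frac{\theta_M^{1-K}\prod_{j=1}^K\alpha_{Mj}}
{\sum_{i=1}^L\theta_i^{1-K}\prod_{j=1}^K\alpha_{ij}} .
\label{nbK}
\end{equation}
Let $h_{ij}$ and $H_{ij}$ be the marginals in class $i$, and put
\[
w_i=\theta_i\prod_jh_{ij},\quad
\rho_\nb=\sum_iw_i,\quad
f_j=\sum_i\theta_ih_{ij}.
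\]
Bayes' formula gives $w_i=\theta_i^{1-K}\prod_j\alpha_{ij}f_j$, so $\rho_\nb\Gamma_\nb=w_M$.

A model is a list $m=(J_1,\dots,J_L)$ of probability densities on $[0,1]^K$. Each has uniform one-dimensional marginals and is constant on the $N^K$ cells of the grid. Again $E$ is the uniform average over the polytope of models. With $J_i$ evaluated at $(H_{i1}(x_1),\dots,H_{iK}(x_K))$,
\begin{equation}
\rho_m=\sum_iw_iJ_i,\qquad \rho_mP_m=w_MJ_M .
\end{equation}

\emph{The theorem holds as stated in this setting, with $\Gamma_\nb$ given by (\ref{nbK}).}

\medskip
Proof:

Shift all the arrays cyclically along the $K$ axes, in all $N^K$ ways. Each shift keeps the marginals uniform and permutes coordinates, so it preserves the polytope and its volume. At a fixed $x$, the value of $J_i$ runs once through all the entries of its array, whose mean is $\int J_i=1$. Hence $\av{\rho}=\rho_\nb$ and $\av{\rho P}=w_M$. This is (\ref{center}), and (\ref{axis}) and (\ref{main}) follow as in Section VI. \hfill$\square$

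\medskip
The remarks of Section VI\,B apply here too, with shifts in all $K$ coordinates.

\section{Conclusions}

The correlation models split into families of cyclic shifts. In each family, and at each observed point, Naive Bayes is the center of mass of the true posteriors. It is therefore the best estimate on each family, and so on every mixture of families. The uniform distribution of \cite{Kup} is one such mixture. Any other estimate loses exactly its mean squared deviation from Naive Bayes under the independent model.

\end{document}
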